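# An oscillation bound in terms of the curl, with applications to constrained minimization flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a solution of a polynomial system $\dot x=X(x)$ which stays in a ball $B$ for a time $T$ meets a semialgebraic set in at most $C(1+T\max_B\|DX-DX^T\|)$ time intervals. The constant depends only on the dimension, the degree of $X$ and the complexity of the set. Thus the gradient part of the field does not enter, however stiff it is. The order of the bound is sharp. It follows from a theorem on Lipschitz perturbations of gradient flows, with all data definable in a polynomially bounded o-minimal structure, which extends to a class of differential algebraic equations of index 2. We deduce a non-oscillation criterion for analytic vector fields. For analytic data and regular constraints it shows that the relatively compact solutions of Schropp's minimization flows do not oscillate, although these flows need not be gradient systems.

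*AMS Subject Classification:* 34C08, 34C10, 03C64, 90C30.

## 1 Introduction

Let $f:D\to\mathbb R$ and $g:D\to\mathbb R^l$ be smooth on an open set $D\subset\mathbb R^n$, and consider the problem

$$\text{Minimize } f(x) \text{ subject to } g(x)=0. \tag{1.1}$$

Extending work of Tanabe (1974), Yamashita (1980) and Evtushenko & Zhadan (1994), Schropp (1999) attaches to (1.1) the family of flows

$$\dot x=-(I-Q(x))\nabla f(x)-Dg(x)^TA(x)g(x),\qquad Q=Dg^T(DgDg^T)^{-1}Dg . \tag{1.2}$$

On the phase space he requires the following.

(R) $Dg$ has rank $l$, $A$ is symmetric and positive definite, and $\langle DgDg^TAu,u\rangle\ge c_0|u|^2$ for some $c_0>0$.

The last condition is a bound on a logarithmic norm. Schropp rewrites (1.2) as a differential algebraic equation (DAE), relates it to the SQP-method, and proves convergence of bounded solutions if there are finitely many equilibria.

A method that follows such a flow makes its decisions from signs, for instance those of constraints and multiplier estimates. Beyond convergence, one therefore wants the following properties.

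(O1) Each of these signs is eventually constant.

(O2) If the signs keep changing, as they may for primal-dual flows, their frequency does not grow with the penalty parameter or with the stiffness of the objective.

For a linear system the relevant facts are classical. The symmetric part of the matrix bounds the growth of solutions. By Bendixson (1902), the skew part alone bounds their frequencies. The logarithmic norm carries the first fact over to nonlinear systems. The goal of this paper is a nonlinear version of the second.

Two lines of earlier work are close to this question. The first concerns gradient fields, whose Jacobian has no skew part. For these, (O1) is the finiteness conjecture of Kurdyka and Moussu, stated in Kurdyka, Mostowski & Parusiński (2000). Special cases are due to Sanz (1998), Fortuny & Sanz (2001) and Grandjean & Sanz (2013). The recent preprints arXiv:2612.21513 and arXiv:2612.33902 present proofs for analytic Riemannian gradients and for definable potentials. We claim no priority for the gradient case, and we do not use these results. The field (1.2) is in general not a gradient in any metric, see Section 4.

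The second line concerns general fields. Novikov & Yakovenko (1999) bound the number of intersections of a trajectory of a polynomial field with an algebraic hypersurface in terms of the size of all coefficients. Comte & Yomdin (2009) bound the rotation of trajectories by the Lipschitz constant of the whole field. Such bounds deteriorate when a stiff gradient is added, so they do not give (O2).

We show that only the non-gradient part of the field has to be paid for, and that the cost is linear. Unlike that of Novikov & Yakovenko, our constant is not explicit. The proof splits the motion near a set into a tangential and a normal part, as in Schropp's DAE, and proceeds by induction on the dimension of the set. It builds on the talweg argument of Kurdyka (1998) and D'Acunto & Kurdyka (2006), on the use of critical levels on spheres in Kurdyka, Mostowski & Parusiński (2000), and on Rolle arguments in the manner of Khovanskii (1991).

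## 2 The main results

We fix a polynomially bounded o-minimal structure on the real field and call its sets and maps *definable* (see van den Dries & Miller (1996)). The main examples are the semialgebraic and the globally subanalytic sets. All data may vary in definable families. A constant is *uniform* if it depends only on these families. For example, the polynomials of degree at most $d$ form one family.

For a curve $x$ and a set $S$, let $\#(x,S)$ be the number of connected components of $\{t\mid x(t)\in S\}$.

**Theorem 2.1** *Let the open set $\Omega\subset\mathbb R^n$, the maps $F\in C^1(\Omega,\mathbb R)$ and $e:\Omega\to\mathbb R^n$, and the set $S\subset\mathbb R^n$ be definable. Suppose $|e(x)-e(x')|\le L|x-x'|$ for all $x,x'\in\Omega$. Then every solution $x:[0,T]\to\Omega$ of*

$$\dot x=-\nabla F(x)+e(x) \tag{2.1}$$

*satisfies $\#(x,S)\le C(1+LT)$ with a uniform constant $C$.*

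No bound on $F$, on its derivatives or on the solution is assumed. For polynomial fields the splitting (2.1) is available automatically.

**Corollary 2.2** *Let $X$ be a polynomial vector field of degree at most $d$ on $\mathbb R^n$, let $B$ be a closed ball, and put $\kappa=\max_B\|DX-DX^T\|$. Let $S$ be a semialgebraic set described by at most $d$ polynomials of degree at most $d$. Then every solution $x:[0,T]\to B$ of $\dot x=X(x)$ satisfies*

$$\#(x,S)\le C(n,d)\,(1+\kappa T).$$

*Conversely, for all $X$, $B$, $T$ there is a quadratic polynomial $F$ such that $X+\nabla F$ has a solution $x:[0,T]\to B$ with $\#(x,S)\ge \kappa T/2\pi-2$ for some hyperplane $S$.*

So the curl determines the order of the worst oscillation in every class of polynomial fields of given degree modulo gradients. Next we admit time dependence and moving constraints.

**Theorem 2.3** *Let the open set $W\subset\mathbb R^n\times\mathbb R$, the maps $F\in C^2(W,\mathbb R)$, $h\in C^2(W,\mathbb R^l)$, $e\in C^1(W,\mathbb R^n)$, and the set $S\subset\mathbb R^{n+1}$ be definable. Suppose that $D_xh$ has rank $l\ge0$ and that every $e(\cdot,t)$ has Lipschitz constant $L$ on its domain. Then every solution of the DAE*

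$$\dot x=-\nabla_xF(x,t)+e(x,t)+D_xh(x,t)^T\alpha,\qquad 0=h(x,t) \tag{2.2}$$

*on a compact interval of length $T$ satisfies $\#((x,t),S)\le C(1+LT)$ with a uniform constant $C$.*

A curve with $x(t)\to\bar x$ as $t\to\infty$ is *non-oscillating* if, for every set $S$ that is subanalytic near $\bar x$, it eventually stays in $S$ or eventually stays outside $S$. Given a Riemannian metric, let $X^\flat$ be the 1-form dual to the field $X$. Its differential $dX^\flat$ is the curl of $X$.

**Theorem 2.4** *Near $\bar x$, let $X$ be an analytic vector field, let an analytic Riemannian metric be given, and let $M\ni\bar x$ be an analytic submanifold. Suppose $dX^\flat=O(\operatorname{dist}(\cdot,M)^m)$ for an integer $m\ge1$. Then every solution of $\dot x=X(x)$ with*

$$x(t)\to\bar x,\qquad \operatorname{dist}(x(t),M)^m=O(t^{-1-\gamma})\ \text{ for some }\gamma>0$$

*is non-oscillating.*

The statement fails for $\gamma=0$, see Section 4. It yields (O1) for the whole family (1.2), with no assumption on the number or the type of the equilibria.

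**Theorem 2.5** *Let $f$, $g$, $A$ be analytic and satisfy (R) on an open set. Every solution of (1.2) whose forward orbit has compact closure in this set converges to a Kuhn-Tucker point $\bar x$ and is non-oscillating. In particular, every function analytic near $\bar x$ is eventually monotone along the solution, and the unit tangent of a nonconstant solution converges.*

## 3 Proof of the main results

The letter $C$ denotes uniform constants, which may change from line to line. The words "bounded" and "boundedly many" are meant uniformly. We freely use cell decomposition, definable choice and Sard's theorem for definable maps, all of which hold in families (van den Dries (1998)). The monotonicity theorem gives:

(V) A bounded definable function $\beta$ of one variable satisfies $\int|\beta'|\le C$.

A subset of $\mathbb R^j$ is *negligible* if it is closed, definable and of dimension less than $j$. Points outside such a set are called *generic*. A *gauge* is a field of seminorms

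$$N(w)=|D\beta(\eta)w|,\qquad \eta,w\in\mathbb R^j,$$

where $\beta$ is a bounded definable map. Each gauge comes with a negligible set, which we enlarge so that all definable functions of $\eta$ in use are $C^3$ outside it. Finitely many gauges are dominated by a single one.

*Proof of Theorem 2.1:* The proof has seven steps.

**Step 1. Reduction to slow functions.** We cut $[0,T]$ into at most $1+LT$ pieces and rescale time. So we may assume $L\le1$ and $T\le1$. The formula $\inf_{x'\in\Omega}(e_i(x')+|x-x'|)$ extends the components of $e$ to definable 1-Lipschitz functions on $\mathbb R^n$. Put $V=-\nabla F+e$. An *arc* is a solution of $\dot x=V(x)$ on a compact interval of length at most 1.

For a closed definable set $\Sigma$ let $\varrho_\Sigma=1+\operatorname{dist}(\cdot,\Sigma)$, with $\varrho_\emptyset=\infty$. A bounded definable function $b$ on a subset of $\mathbb R^n$ is *$\Sigma$-slow* if

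$$|b(x)-b(x')|\le C|x-x'|/\varrho_\Sigma(x)$$

on its domain. Since $b$ is bounded, it suffices to check this for $|x-x'|\le\varrho_\Sigma(x)/C$. We prove the following statement by induction on $k\le n-1$.

$(H_k)$ If $\dim\Sigma\le k$, then every $\Sigma$-slow function has bounded variation along the arcs in its domain.

The case $k=-1$ is trivial.

To see that $(H_{n-1})$ gives the theorem, let $S$ be closed. The function $\min(1,\operatorname{dist}(\cdot,S))$ is $\partial S$-slow. A dilation of $\mathbb R^n$ preserves the form of (2.1) and the constant $L$, and its factor may be added to the parameters. Hence

$$b_\sigma=\min(1,\operatorname{dist}(\cdot,S)/\sigma)$$

has variation at most $C$ along arcs, for all $\sigma>0$. If an arc meets $S$, each component of $\{t\mid x(t)\notin S\}$ contributes at least 1 once $\sigma$ is small. So there are boundedly many components. Finally, every definable set is a Boolean combination of boundedly many closed ones.

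**Step 2. Three lemmas on definable maps.** Polynomial boundedness is used only in the first lemma.

**Lemma 3.1** *For a definable function $\beta$ on $\mathbb R^j$ there is a negligible set $Z$ such that $|\nabla\beta|\le C|\beta|/\operatorname{dist}(\cdot,Z)$ outside $Z$.*

*Proof:* Fix a coordinate $\eta_l$, and let $\eta'$ consist of the other coordinates and the parameters. The preparation theorem of van den Dries & Speissegger (2002) gives a finite definable partition such that on each piece

$$\beta=c(\eta')\,|\eta_l-\vartheta(\eta')|^\lambda\,u,\qquad |u-1|<1/2,$$

with $c,\vartheta$ definable and $\lambda$ constant. Let $Z$ contain the boundaries of the pieces and the graphs of the functions $\vartheta$. Enlarge it so that $\beta$ is $C^3$, and $\partial_l\beta$, $\partial_l^2\beta$ have locally constant sign, outside $Z$.

Put $d=\operatorname{dist}(\eta,Z)$. On the segment from $\eta-\frac d2e_l$ to $\eta+\frac d2e_l$ we have $|\beta|\le C|\beta(\eta)|$. On one half of it, $|\partial_l\beta|\ge|\partial_l\beta(\eta)|$. Integration over this half gives the claim. ∎

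**Lemma 3.2** *Let $\pi:\mathcal X\to\mathbb R^j$ be definable, let $\sigma$ be a bounded definable map on $\mathcal X$, and let $\ell_x$, $x\in\mathcal X$, be a definable family of linear forms on $\mathbb R^j$. Suppose that every definable section $\gamma$ of $\pi$ satisfies $|\ell_{\gamma(\eta)}w|\le|D(\sigma\circ\gamma)(\eta)w|$ for generic $\eta$ and all $w$. Then there is a gauge with $|\ell_xw|\le N(w)$ whenever $\eta=\pi(x)$ is generic.*

*Proof:* For generic $\eta$, the forms $\ell_x$ with $\pi(x)=\eta$ constitute a bounded set. Otherwise there is a cube over which, for every $K$, we can choose a section $\gamma_K$ with $|\ell_{\gamma_K}|\ge K$, definably in $K$. But by (V) the integral of $\|D(\sigma\circ\gamma_K)\|$ over the cube is bounded independently of $K$.

Now choose at most $j$ sections $\gamma_i$ whose forms are a basis of the span of this set, with at least half of the supremal volume. By Cramer's rule, each $\ell_x$ is a combination of them with coefficients of modulus at most 2. Take $\beta=C(\sigma\circ\gamma_i)_i$. ∎

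Let $\mathcal X$ be a definable $C^1$ manifold and $\pi:\mathcal X\to\mathbb R^j$ a definable $C^1$ submersion. Let $\xi$ be a bounded definable $C^1$ map such that $(\pi,\xi)$ is an immersion. We call the vectors in $\ker d\pi$ *vertical* and measure them by $|d\xi\,u|$. We write $|dH|_v$ for the norm of $dH$ on the vertical vectors. The *lift* $\hat w$ of $w\in\mathbb R^j$ is the vector with $d\pi\,\hat w=w$ for which $|d\xi\,\hat w|$ is least. Thus $d\xi\,\hat w$ is orthogonal to $d\xi(\ker d\pi)$.

**Lemma 3.3** *For a bounded definable $C^1$ function $H$ on $\mathcal X$ there is a gauge such that, over generic points,*

$$|d\xi\,\hat w|\le N(w),\qquad |dH\,\hat w|\le(1+|dH|_v)N(w).$$

*Proof:* For a section $\gamma$ write $D\gamma\,w=\hat w+u$ with $u$ vertical. By orthogonality, $|d\xi\,\hat w|$ and $|d\xi\,u|$ are at most $|D(\xi\circ\gamma)w|$. Hence

$$|dH\,\hat w|\le|D(H\circ\gamma)w|+|dH|_v|D(\xi\circ\gamma)w|.$$

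Apply Lemma 3.2 with $\sigma=(\xi,H)$ to the components of $d\xi\,\hat w$ and to $dH\,\hat w/(1+|dH|_v)$. ∎

**Step 3. The motion in a fibre.** A *chart* consists of

- an open definable set $\mathcal X\subset\Omega$ with maps $\pi,\xi$ as above,
- a definable $C^1$ function $\Phi$ and a bounded definable $C^1$ map $\beta_0$ on $\mathcal X$,
- on the base, a definable scale $\rho>0$, covector field $a$ and scalar product $G$, with $C^{-1}\le G\le C$.

We require for all tangent vectors $u,\tilde u$

$$|\langle u,\tilde u\rangle-G(d\pi\,u,d\pi\,\tilde u)-\rho^2\langle d\xi\,u,d\xi\,\tilde u\rangle|\le\rho\,|D\beta_0u|\,|\tilde u|, \tag{3.1}$$

$$|\langle V,u\rangle+d\Phi\,u-a(d\pi\,u)|\le C\rho|u|. \tag{3.2}$$

Condition (3.2) replaces the gradient structure. It says that on each fibre $V$ is a gradient, up to an error of the size of the fibre.

Given a gauge $N$, we use the notation

$$\dot\eta=d\pi\,V,\quad v=|d\xi\,V|,\quad \nu=1+N(\dot\eta),\quad p=|d\Phi|_v,\quad s=p/\rho^2,\quad q(w)=d\Phi\,\hat w .$$

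For a covector $c$ we put $U(c)=G^{-1}(a-c)$. A point is *flat* if it lies over a generic point and satisfies $\rho\|D\beta_0\|\le\varepsilon$ and $\rho N(w)\le\varepsilon|w|$ for all $w$. Here $\varepsilon$ is a small uniform constant. The estimates (3.3)–(3.7) hold at flat points and remain true when $N$ is enlarged.

Let $N$ satisfy Lemma 3.3 for $\beta_0$. By (3.1), $|u|\le C\rho|d\xi\,u|$ for vertical $u$, and $|\hat w|\le C|w|$. Thus $|d\beta_0|_v\le C\varepsilon$ and $|D\beta_0V|\le C(\varepsilon v+\nu)$. Now (3.1) and (3.2) give

$$|d\Phi\,u-a(d\pi\,u)+G(\dot\eta,d\pi\,u)+\rho^2\langle d\xi\,V,d\xi\,u\rangle|\le C\rho(\varepsilon v+\nu)|u|.$$

For vertical $u$, this says that the vertical part of $V$ differs from $-\rho^{-2}$ times the vertical gradient of $\Phi$ by at most $C(\varepsilon v+\nu)$. Consequently

$$v\le2s+C\nu,\qquad s\le2v+C\nu, \tag{3.3}$$

$$d\Phi\,V-q(\dot\eta)\le-p\,(s/2-C\nu). \tag{3.4}$$

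For $u=\hat w$ it gives

$$|\dot\eta-U(q)|\le C\rho(s+\nu). \tag{3.5}$$

We record two further estimates, each for a suitably enlarged gauge. First, let $\mu$ be a definable function on the base. A section $\gamma$ with values in $\{\Phi=\mu\circ\pi,\ p>0\}$ satisfies $|(q-d\mu)w|\le p|D(\xi\circ\gamma)w|$. Lemma 3.2 gives $|(q-d\mu)w|\le pN(w)$ on this set, and (3.4) yields

$$\tfrac d{dt}(\Phi-\mu(\eta))\le-p\,(s/2-C\nu)\qquad\text{if }\Phi=\mu(\eta),\ p>0. \tag{3.6}$$

Second, let $H$ be a bounded definable function on a subset of $\mathcal X$. Along a flat arc in this subset on which $H$ has local Lipschitz constant at most $C/\rho$, we have

$$|\dot H|\le C(v+\nu)\quad\text{almost everywhere}. \tag{3.7}$$

To see this, split the domain into $C^1$ cells on which $H$ is $C^1$, discard the critical values of $\pi$ on each cell, and apply Lemma 3.3 to the cells. At almost every time the velocity is tangent to the cell that contains the current point.

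**Lemma 3.4** *Over each component of the generic part of the base there are boundedly many definable levels $\mu_1<\dots<\mu_m$, which may include a prescribed function, with the following properties. Each open band of the $(\eta,c)$-space cut out by their graphs that meets $(\pi,\Phi)(\mathcal X)$ carries a definable $C^3$ function $\lambda(\eta,c)$. This function increases from $0$ to $1$ in $c$, and*

$$p\,\partial_c\lambda(\pi,\Phi)\ge1/C .$$

*Moreover, $\min_i|\Phi-\mu_i|\le Cp$.*

*Proof:* Let $p_0(\eta,c)$ be the infimum of $p$ on $\{\pi=\eta,\Phi=c\}$ where this set is nonempty. For fixed $\eta$ it has finitely many zeros. Otherwise we find an interval and, for every $K$, a definable curve $\gamma(c)$ in the fibre with $\Phi(\gamma(c))=c$ and $p\le1/K$. Then $|(\xi\circ\gamma)'|\ge K$, which contradicts (V).

Where $p_0>0$, choose a point $\gamma(\eta,c)$ of that set with $p\le2p_0$. Take a cell decomposition compatible with the domain and the zeros of $p_0$. We arrange that on each open cell in the domain, $\gamma$ and $\xi\circ\gamma$ are $C^3$, one component $\sigma$ of $\xi\circ\gamma$ has the largest $|\partial_c\sigma|$, and $\partial_c\sigma$, $\partial_c^2\sigma$ have constant sign. Differentiating $\Phi\circ\gamma=c$ gives $p_0|\partial_c\sigma|\ge1/C$.

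Since $\sigma$ is bounded, an affine normalization of $\sigma(\eta,\cdot)$ gives $\lambda$. The derivative $\partial_c\lambda$ is monotone in $c$ and has integral 1. Hence $\partial_c\lambda\cdot\min_i|c-\mu_i|\le1$, which proves the last claim. ∎

**Lemma 3.5** *For a chart and a definable function $\mu$ on its base, there are a gauge and an $\varepsilon$ such that every flat arc satisfies*

$$\textstyle\int v\,dt\le C+C\int\nu\,dt .$$

*If $\Phi\le\mu(\eta)$ at its beginning and $\Phi\ge\mu(\eta)$ at its end, then $\int v\,dt\le C\int\nu\,dt$.*

*Proof:* By (3.3) it suffices to estimate $\int s$. Include $\mu$ among the levels. At almost all times with $\Phi=\mu_i(\eta)$, the derivative of $\Phi-\mu_i(\eta)$ vanishes, so $s\le C\nu$ by (3.6).

Now fix a band and put

$$H=\lambda(\pi,\Phi),\qquad q_0=-\partial_\eta\lambda/\partial_c\lambda,\qquad s_0=1/(\rho^2\partial_c\lambda).$$

Lemma 3.4 gives $s_0\le Cs$. We have $dH\,\hat w=\partial_c\lambda\,(q-q_0)(w)$ and $|dH|_v=p\,\partial_c\lambda\ge1/C$. So Lemma 3.3 provides a gauge with $|(q-q_0)w|\le CpN(w)$. With (3.4) we obtain

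$$\dot H\le-(s/s_0)(s/2-C\nu).$$

The next point is that $\nu$ is almost a function of $(\eta,c)$. Let $\omega=(1+N(U(q_0))^2)^{1/2}$. By (3.5) and flatness,

$$|N(\dot\eta)-N(U(q_0))|\le C\varepsilon(s+\nu).$$

Therefore $\nu\le3\omega+C\varepsilon s$ and $\omega\le2\nu+C\varepsilon s$. With the weight $\psi=s_0/(s_0+\omega)$ it follows that

$$\psi\dot H\le-\frac{s\,(s/4-C_1\omega)}{s_0+\omega}.$$

The right side is at most $-s/C$ if $s\ge8C_1\omega$, and at most $C_1s<8C_1^2\omega$ otherwise. In both cases it is at most $-s/C+C\omega$. For small $\varepsilon$ we conclude

$$\psi\dot H\le-s/C+C\nu. \tag{3.8}$$

Regard $\psi$ as a definable $C^1$ function of $(\eta,\lambda)$ with values in $(0,1)$. We keep $\psi$ fixed and enlarge the gauge by Lemma 3.3, so that $|\partial_\eta\psi\,w|\le(1+|\partial_\lambda\psi|)N(w)$. For $0<\vartheta<1/2$ put

$$\Psi(\eta,\lambda)=\int_\vartheta^\lambda\psi(\eta,\lambda')\,d\lambda' .$$

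Then $|\Psi|\le1$, and (V) gives $|\partial_\eta\Psi\,w|\le CN(w)$.

Let $\bar H$ be $H$ clipped to $[\vartheta,1-\vartheta]$, continued by $\vartheta$ below the band and by $1-\vartheta$ above it. This is a Lipschitz function of time. Integrating $\frac d{dt}\Psi(\eta,\bar H)$ and using (3.8), we get

$$\int_{\{\vartheta<H<1-\vartheta\}}s\,dt\le C\,(\Psi_{\rm begin}-\Psi_{\rm end})_++C\int\nu\,dt .$$

Let $\vartheta\to0$ and sum over the bands. This proves the first claim.

For the second claim, a band above $\mu$ has $\Psi_{\rm begin}=0\le\Psi_{\rm end}$. For a band below $\mu$ we use $1-\vartheta$ as the lower limit in the definition of $\Psi$. Then $\Psi_{\rm begin}\le0=\Psi_{\rm end}$. ∎

**Step 4. Thin arcs.** Assume $(H_{k-1})$, and let $b$ be $\Sigma$-slow with $\dim\Sigma\le k$. The set $\Sigma$ is a union of boundedly many closed sets $\Sigma_i$. Each has dimension less than $k$ or is, after a permutation of coordinates, the closure of a $C^1$ graph

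$$\varphi(Y),\qquad \varphi(y)=(y,\phi(y)),\quad Y\subset\mathbb R^k\text{ open},\quad\|D\varphi\|\le C .$$

The function $\chi_i=\varrho_\Sigma/\varrho_{\Sigma_i}$ is $\Sigma_i$-slow, and so is $b$ on $\{\chi_i\ge1/2\}$. Moreover, $\max_i\chi_i=1$. If the claim holds for each $\Sigma_i$, we can cut an arc into boundedly many pieces on which all $\chi_i$ vary by at most $1/2$, and the claim follows for $\Sigma$. So let $\Sigma=\overline{\varphi(Y)}$.

We will choose negligible sets $\partial Y\subset Z_0\subset Z_1\subset Z$ in $\mathbb R^k$, with distance functions $d_0\ge d_1\ge d$. For $k\ge1$ we take them nonempty. For $k=0$ they are empty, the distances are infinite, and all conditions on $y$ below are void.

By Lemma 3.1 choose $Z_0$ such that, outside it, $\varphi$ and $e_0=e\circ\varphi$ are $C^3$ and $\|D^2\varphi\|\le C/d_0$. For a small uniform $\delta_0$ consider the tube

$$\mathcal T=\{\varphi(y)+z\mid y\in Y\setminus Z_0,\ D\varphi(y)^Tz=0,\ |z|<\delta_0d_0(y)\}.$$

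On the relevant balls $|x-\varphi(\cdot)|^2$ is strictly convex. So $y$ and $z$ are $C^2$ functions of $x\in\mathcal T$ with bounded first derivatives. Put $r=|z|$. Differentiating $D\varphi^Tz=0$ shows that the Euclidean metric is

$$|D\varphi\,dy|^2+|dz|^2-2\langle z,D^2\varphi(dy,dy)\rangle. \tag{3.9}$$

Define

$$\Phi=F-\langle e_0(y),z\rangle,\qquad a=\langle e_0(y),D\varphi\,dy\rangle .$$

Since $|e(x)-e_0(y)|\le Cr$ and $\|De_0\|\le C$, we find

$$\langle V,u\rangle+d\Phi\,u-a(dy\,u)=\langle e(x)-e_0(y),u\rangle-\langle De_0\,dy\,u,z\rangle=O(r|u|). \tag{3.10}$$

Thus $\{x\in\mathcal T\cap\Omega\mid r>0\}$ is a chart, the *cylinder chart*, with

$$\pi=(y,r),\quad\xi=z/r,\quad\rho=r,\quad G=D\varphi^TD\varphi\oplus1,\quad\beta_0=C\,D\varphi\circ y .$$

Let $\hat Z=\Sigma\cap(Z\times\mathbb R^{n-k})$, so that $\dim\hat Z<k$. Following $\varphi$ along a shortest segment from $y$ to $Z$ gives

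$$d(y)\le\operatorname{dist}(\varphi(y),\hat Z)\le Cd(y).$$

For a small uniform $\delta$, we call $x$ *thin* if it has a nearest point $\varphi(y)$ in $\Sigma$ with $y\in Y\setminus Z$ and $1+|x-\varphi(y)|\le\delta d(y)$. Thin points lie in $\mathcal T$. They satisfy $\varrho_\Sigma=1+r$, and $\varrho_{\hat Z}$ is comparable to $d(y)$ there.

At all other points the $\hat Z$-slow function $\varrho_\Sigma/\varrho_{\hat Z}$ is at least $\delta/C$. Where it is at least $\delta/2C$, the function $b$ is $\hat Z$-slow. By $(H_{k-1})$ it therefore suffices to treat thin arcs, and we are free to choose $Z$ and $\delta$.

The induction hypothesis also gives the following tool.

(Cut) A thin arc can be cut into boundedly many pieces on which the duration, and the variation of given $\hat Z$-slow functions, lie below any prescribed uniform constant.

A bounded definable function of $y$ is $\hat Z$-slow on the thin points as soon as $Z$ contains its set from Lemma 3.1.

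**Step 5. Zones.** In this step we work in the cylinder chart. Take the levels of Lemma 3.4, the gaps $\Delta_i=\mu_{i+1}-\mu_i$ and the midpoints $\bar\mu_i=\mu_i+\Delta_i/2$. Fix a gauge $N=|D\beta\,\cdot|$ for which Lemma 3.5 holds, (3.6) holds for all $\bar\mu_i$, and (3.7) holds for $b$. Let $Z'\subset\mathbb R^{k+1}$ be its negligible set. We enlarge $Z'$ three times.

First we arrange that, over base points at distance at least $r/2$ from $Z'$,

$$r|d\Delta_i|\le C\Delta_i,\qquad r|q-d\mu_i|\le C(p+|\Phi-\mu_i|). \tag{3.11}$$

The first inequality is Lemma 3.1. For the second, consider the base points over which it fails with the constant $K_0$, and choose a section $\gamma$ of points at which it fails. Generically,

$$|(q-d\mu_i)w|\le|D(\Phi\circ\gamma-\mu_i)w|+p\,|D(\xi\circ\gamma)w|.$$

Add to $Z'$ the boundary of the domain of $\gamma$ and the sets of Lemma 3.1 for $\gamma$, $\xi\circ\gamma$ and $\Phi\circ\gamma-\mu_i$. Then the inequality holds at $\gamma$ with a constant $C$ that is independent of the parameter $K_0$. With $K_0=C$, no failure remains at distance at least $r/2$ from $Z'$.

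Second, put $\omega_i=1+N(U(d\mu_i))$. Call the $i$-th gap *strong* if $\Delta_i>Kr^2\omega_i$, and *weak* otherwise. The uniform constant $K$ is fixed in the proof of Lemma 3.6, and $\varepsilon$ is chosen after it. We arrange that the type of each gap and the signs of all $d\beta_l(U(d\mu_i))$ are locally constant outside $Z'$.

Third, we add the boundaries of the sets $\{r|\partial_j\beta_l|>\varepsilon/C\}$.

Now choose $Z_1$ such that, over each component of $Y\setminus Z_1$, the part of $Z'$ with $r\ge1$ lies in boundedly many $C^3$ graphs $r=\rho_i(y)$ with

$$1=\rho_0<\dots<\rho_J,\qquad|\nabla\rho_i|\le C\rho_i/d_1,\qquad\|\nabla^2\rho_i\|\le C\rho_i/d_1^2. \tag{3.12}$$

This is possible by Lemma 3.1. Put $\rho_{J+1}=\infty$. For a large uniform $\Lambda$, *zone $i$* consists of the thin points with

$$\Lambda\rho_i(y)\le r\le\rho_{i+1}(y)/\Lambda .$$

For such a point and small $\delta$, (3.12) shows that the box $|y_1-y|\le\Lambda r$, $2r/\Lambda\le r_1\le\Lambda r/2$ misses $Z'$. If $r|\partial_j\beta_l|>\varepsilon/C$ held at the point, it would hold on the whole box. Then $\beta_l$ would vary by at least $\varepsilon\log(\Lambda/2)/C$, which is impossible for large $\Lambda$. Also $r\|D\beta_0\|\le C\delta$. So the points of a zone are flat and satisfy (3.11).

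The *index* of a point in a zone is the number of strong gaps with $\bar\mu_i<\Phi$. The strong gaps divide the levels into groups, one for each index. Let $\mu_*$ be the lowest level in the group of the point.

**Lemma 3.6** *Along an arc in a zone the index does not increase, and*

$$|\dot\eta-U(d\mu_*)|\le Cr(v+\nu),\qquad\textstyle\int(v+\nu)\,dt\le C. \tag{3.13}$$

*In particular, $b$ has bounded variation along the arc.*

*Proof:* If $\mu_i$ is a level nearest to $\Phi$, then Lemma 3.4, (3.5) and (3.11) give

$$|\dot\eta-U(d\mu_i)|\le Cr(s+\nu). \tag{3.14}$$

Suppose $\Phi=\bar\mu_i$ for a strong gap. Then $s\ge\Delta_i/(Cr^2)\ge K\omega_i/C$. Applying $N$ to (3.14) gives $\nu\le2\omega_i+C\varepsilon s$. For large $K$ and small $\varepsilon$, the right side of (3.6) is therefore negative. So the index cannot increase.

Across a weak gap, (3.11) gives $|d\mu_{i+1}-d\mu_i|\le CKr\omega_i$, and hence $\omega_{i+1}\le(1+CK\varepsilon)\omega_i$. Within a group we thus have $|d\mu_i-d\mu_*|\le Cr\omega_*$. A level nearest to $\Phi$ lies in the group of the point, so (3.14) gives

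$$|\dot\eta-U(d\mu_*)|\le Cr(s+\nu+\omega_*).$$

Applying $N$ once more shows $\omega_*\le C(s+\nu)$. With (3.3), this is the first estimate.

While the index is constant, it follows that each $\dot\beta_l$ differs from a function of constant sign by at most $C\varepsilon(v+\nu)$. Since $\beta$ is bounded and the index changes boundedly often,

$$\textstyle\int\nu\,dt\le C+C\varepsilon\int(v+\nu)\,dt .$$

For small $\varepsilon$, this and Lemma 3.5 give the second estimate. The claim on $b$ follows from (3.7). ∎

**Step 6. A chart across a wall.** Fix $i$, and write $\rho=\rho_i$ and $\theta=r/\rho(y)$. The zones do not cover the region where $\theta$ is of order one. There we use a second chart, whose fibres are bent so as to be orthogonal to the directions of constant $\theta$. The construction is that of the hyperbolic Gauss map, see Epstein (1986).

First we fix its size. Let $\tau=\log\theta$. In zone $i$ the functions $d\tau(U(d\mu_j))$ of $(y,r)$ are definable. Over generic $y$, their signs are constant between boundedly many further continuous graphs $r=\rho'_l(y)$, $1\le l\le J'$. We choose a uniform $\Lambda'>2\Lambda$ so large that

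$$\frac{\log(\Lambda'/2\Lambda)-J'}{J'+1} \tag{3.15}$$

exceeds a constant from Lemma 3.6 that is specified in Step 7. From now on $C$ may depend on $\Lambda'$.

For a small uniform $\delta_1$ and $r+\rho(y)<\delta_1d_1(y)$, define $y'$ near $y$ by

$$2D\varphi(y')^T(\varphi(y)-\varphi(y'))+\big(|\varphi(y)-\varphi(y')|^2+r^2-\rho(y')^2\big)\nabla\log\rho(y')=0. \tag{3.16}$$

On $|y'-y|\le\delta_1d_1(y)$, the derivatives of the left side with respect to $y'$, $y$ and $r$ are $-2D\varphi^TD\varphi$, $2D\varphi^TD\varphi$ and $0$, up to $O(\delta_1)$. This follows from (3.12). So the contraction principle gives a unique solution in this ball. It is a $C^2$ function of $(y,r^2)$, and

$$|y'-y|\le C(r^2+\rho^2)/d_1,\qquad D_yy'=I+O(\delta_1),\qquad\partial_ry'=O(\delta_1). \tag{3.17}$$

On the part of this domain in $\Omega$ with $\theta<2\Lambda'$, put

$$\pi'=y',\qquad\xi'=\frac{(\varphi(y)-\varphi(y'),\,z)}{\rho(y')}\in\mathbb R^{2n},\qquad\Phi'=\Phi-\langle e_0(y'),\varphi(y)-\varphi(y')\rangle .$$

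We claim that this is a chart, the *ball chart*. Its scale is $\rho(y')$, and

$$G'=D\varphi^TD\varphi+\nabla\rho\nabla\rho^T,\qquad a'=\langle e_0,D\varphi\,dy'\rangle,$$

both evaluated at $y'$. By (3.17), $\pi'$ is a submersion and $\xi'$ is bounded. Since $x$ is a smooth function of $(y',\xi')$, the pair is an immersion. Condition (3.2) follows from (3.10) and $|y-y'|\le C\rho$.

To check (3.1), write $P=(\varphi(y),z)$ and $\tilde\varphi=(\varphi,0)$. Then $P=\tilde\varphi(y')+\rho(y')\xi'$, and (3.16) reads

$$D\tilde\varphi^T\xi'=\tfrac12(1-|\xi'|^2)\nabla\rho .$$

With $E=D\tilde\varphi+\xi'\nabla\rho^T$ we have $dP=E\,dy'+\rho\,d\xi'$. The last display gives $E^TE=G'$. Differentiating it gives

$$\langle Ew,d\xi'\rangle=-\Gamma(w,dy'),\qquad\Gamma=\langle\xi',D^2\tilde\varphi\rangle-\tfrac12(1-|\xi'|^2)\nabla^2\rho .$$

By (3.9), the Euclidean metric therefore equals

$$G'(dy',dy')+\rho^2|d\xi'|^2-2\rho\,\Gamma(dy',dy')-2\langle z,D^2\varphi(y)(dy,dy)\rangle .$$

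This is (3.1) with $\beta_0'=C(D\varphi\circ y,\ D\varphi\circ y',\ \nabla\rho\circ y')$, and $\|D\beta'_0\|\le C/d_1$.

Next we match the two charts on $\theta=2\Lambda$. Where $10\Lambda\rho\le\delta_1d_1$, the map $y\mapsto y'(y,2\Lambda\rho(y))$ is $C^1$-close to the identity and moves points by much less than $d_1$. So it is injective. Moreover, $\Phi'-\Phi$ depends only on $(y,r)$. For every midpoint $\bar\mu_j$ of zone $i$ there is thus a definable function $\mu'_j$ with

$$\Phi'-\mu_j'(y')=\Phi-\bar\mu_j(y,r)\qquad\text{on }\theta=2\Lambda. \tag{3.18}$$

Choose a gauge $N'$ for the ball chart such that Lemma 3.5 holds for all $\mu'_j$, and (3.7) holds for $b$ and $\theta$. We write $v'$, $\nu'$ for the quantities of Step 3 in this chart.

We do this for every $i$. Then we let $Z$ contain $Z_1$, the negligible sets of this step, and the sets of Lemma 3.1 for the maps defining the gauges $N'$ and for the functions $\min(\rho'_l/\rho,\Lambda')$. The constant $\delta$ is chosen last.

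**Step 7. Passages through a wall.** We show by induction on $i=0,\dots,J$ that $b$ has bounded variation on thin arcs with $r\le\rho_{i+1}(y)/\Lambda$. The case $i=J$ is $(H_k)$.

The function $\min(1,\rho(y)/d(y))$ is $\hat Z$-slow on the thin points. By (Cut), we may assume that $\rho\ge\Lambda\delta d$ on the whole arc, or that $\rho\le2\Lambda\delta d$ on the whole arc. In the first case $i\ge1$ and $r\le\rho_i/\Lambda$, so the induction hypothesis applies.

In the second case $y'$ is defined along the whole arc. By Lemma 3.1 and (3.17), the maps defining $N'$, composed with $y'$, are $\hat Z$-slow on the set of such points. For small $\delta$, the points with $\theta\le\Lambda'$ are flat in the ball chart. By (Cut) we may assume that $\int\nu'\,dt$ is as small as we wish, and that each $\min(\rho'_l/\rho,\Lambda')$ varies by at most 1.

A *passage* is an interval $[t_1,t_4]$ such that $\theta=\Lambda'$ at both ends, $\theta<\Lambda'$ in between, and $\theta\le\Lambda$ at some time. Let $t_2$ and $t_3$ be the first and the last time in it with $\theta=2\Lambda$. On $[t_1,t_2]$ and $[t_3,t_4]$ the arc lies in zone $i$. Write $I(t)$ for its index. We claim

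$$I(t_4)<I(t_1). \tag{3.19}$$

Suppose first that $I(t_3)>I(t_2)$. Then for some $j$ we have $\Phi\le\bar\mu_j$ at $t_2$ and $\Phi>\bar\mu_j$ at $t_3$. By (3.18) and the second part of Lemma 3.5,

$$\int_{t_2}^{t_3}v'\,dt\le C\int\nu'\,dt,$$

which is as small as we wish. But $\theta$ varies by at least $\Lambda$ on $[t_2,t_3]$. This contradicts (3.7). Together with Lemma 3.6 we obtain

$$I(t_1)\ge I(t_2)\ge I(t_3)\ge I(t_4).$$

Suppose now that these four numbers are equal. Then the incoming and the outgoing part of the passage have the same level $\mu_*$. The interval $[2\Lambda,\Lambda']$ contains an interval $(\theta_1,\theta_2)$ that no $\rho'_l/\rho$ meets along the arc, and for which $\log(\theta_2/\theta_1)$ is at least (3.15). So $d\tau(U(d\mu_*))$ has one and the same sign at all times with $\theta_1<\theta<\theta_2$.

One of the two parts crosses $(\theta_1,\theta_2)$ in a direction that this sign does not support. Since $|d\tau|\le C/r$, (3.13) gives for that crossing

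$$\log(\theta_2/\theta_1)\le C\int(v+\nu)\,dt\le C .$$

This constant comes from Step 5 and does not depend on $\Lambda'$. It is the one that (3.15) was chosen to exceed. The contradiction proves (3.19).

Between two consecutive passages the arc lies in zone $i$, where the index does not increase. By (3.19) there are boundedly many passages. So the arc splits into boundedly many pieces, each of which lies in zone $i$ or in $\{\theta\le\Lambda'\}$. Lemma 3.6 deals with the first kind.

On a piece of the second kind, Lemma 3.5 gives $\int(v'+\nu')\,dt\le C$. If $i=0$, then $b$ has local Lipschitz constant $C=C/\rho$, and (3.7) bounds its variation. If $i\ge1$, we use (3.7) for $\theta$ and cut the piece so that either $\theta\le1/\Lambda$ or $\theta\ge1/2\Lambda$ throughout. In the first case the induction hypothesis applies. In the second, $b$ has local Lipschitz constant $C/\rho$, and (3.7) applies again.

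This proves $(H_k)$ and Theorem 2.1. ∎

*Proof of Corollary 2.2:* Let $B$ be centred at $0$, and put $F(x)=-\int_0^1\langle X(\sigma x),x\rangle\,d\sigma$. Then

$$e(x)=X(x)+\nabla F(x)=\int_0^1\sigma\,(DX-DX^T)(\sigma x)\,x\,d\sigma .$$

By scaling and the equivalence of norms on polynomials of bounded degree, $e$ has Lipschitz constant $C(n,d)\kappa$ on $2B$. Theorem 2.1 gives the upper bound.

For the converse, take an interior point $x_0$ of $B$ at which $\kappa_0=\|DX-DX^T\|$ is close to $\kappa$. Choose a quadratic $F$ such that $X+\nabla F$ vanishes at $x_0$ and has a skew Jacobian there. This Jacobian has the eigenvalues $\pm i\kappa_0/2$. After rescaling, suitable solutions near $x_0$ converge on $[0,T]$ to a rotation with angular velocity $\kappa_0/2$. The rotation crosses a hyperplane transversally at least $\kappa_0T/2\pi-1$ times. ∎

*Proof of Theorem 2.3:* We approximate (2.2) twice. First let $x_K$ solve

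$$\dot x=-\nabla_xF_K+e,\qquad F_K=F+\tfrac K2|h|^2,$$

with the same initial value. While it stays in a compact neighbourhood of the given solution, we have $\frac d{dt}|h|^2\le-cK|h|^2+c'|h|$ with $c,c'>0$ independent of $K$. So $Kh$ and $\dot x_K$ remain bounded as $K\to\infty$, and every limit solves (2.2). The underlying ODE of (2.2) is $C^1$. By uniqueness, $x_K\to x$ uniformly.

Second, fix $K$ and consider (2.1) in the variables $(x,\zeta)$, with the potential $F_K(x,\epsilon\zeta)-\zeta/\epsilon$ and the perturbation $(e(x,\epsilon\zeta),0)$. The variable $t'=\epsilon\zeta$ satisfies $\dot t'=1-\epsilon^2\partial_tF_K$. So $(x,t')\to(x_K,t)$ uniformly as $\epsilon\to0$.

We restrict this system to the points $(x,t')\in W$ of norm less than $R$ and at distance more than $1/R$ from $\partial W$, with $R$ large. There the perturbation has Lipschitz constant $L+O(\epsilon)$ in $(x,\zeta)$. All these systems form one definable family with the additional parameters $K,\epsilon,R$.

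Now let $b:\mathbb R^{n+1}\to[0,1]$ be continuous and definable. Apply Theorem 2.1 to the level sets of $b$ and integrate over the levels. By Banach's indicatrix formula, $b$ has variation at most $C(1+LT)$ along the approximations, for small $\epsilon$. The variation is lower semicontinuous, so the same bound holds along $(x(t),t)$. With $b=b_\sigma$ we conclude as in Step 1. ∎

*Proof of Theorem 2.4:* Take analytic coordinates $(y,w)$ with $M=\{w=0\}$. The pull-back of $X^\flat$ to $M$ is closed, hence locally exact. The homotopy formula for the contraction $(y,\sigma w)$ therefore gives

$$X=-\operatorname{grad}F+e,$$

with $F,e$ analytic, $e=O(|w|^{m+1})$ and $De=O(|w|^m)$.

By the theorem of Janet (1926) and Cartan (1927), a neighbourhood of $\bar x$ embeds analytically and isometrically in a Euclidean space. Write the image as a graph $\{h=0\}$, and extend $F$, $e$, $y$, $w$ by projection onto this graph. The equation takes the form (2.2). On a small neighbourhood all data are globally subanalytic.

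We may assume that $\gamma$ is rational. For some $c$ the solution eventually lies in $\{|w|^m<ct^{-1-\gamma}\}$. This set is convex in our coordinates, so $e$ has Lipschitz constant $O(t^{-1-\gamma})$ on it. In the new time $-t^{-\gamma}$, the Lipschitz constant is bounded and the time interval has finite length. Theorem 2.3 shows that $\#(x,S)$ is finite on a final interval. ∎

*Proof of Theorem 2.5:* The residual $u=g(x)$ solves $\dot u=-PAu$, where $P=DgDg^T$. By (R), $|u(t)|\le|u(0)|e^{-c_0t}$. Near the limit set we use as analytic coordinates the nearest point $y\in M_0=g^{-1}(0)$ and $u$. With $f_0=f|_{M_0}$ and an analytic matrix $R$, the flow reads

$$\dot y=-\operatorname{grad}f_0(y)+R(y,u)u,\qquad\dot u=-(PA)(y,u)\,u .$$

Put $\sigma=e^{-c_0t}$. For large $K$, the analytic function $f_0(y)+K\sigma^2$ decreases at a rate of at least $c(|\operatorname{grad}f_0|+\sigma)^2$ with $c>0$. Its gradient and the velocity $(\dot y,\dot\sigma)$ are both $O(|\operatorname{grad}f_0|+\sigma)$. This is the angle condition in Łojasiewicz's convergence theorem, see Absil, Mahony & Andrews (2005). So $x(t)$ converges. The limit is a feasible equilibrium, hence a Kuhn-Tucker point.

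Now put $c_1=c_0/2$, $\sigma=e^{-c_1t}$ and $u=\sigma w$. Then $(w,\sigma)\to0$ exponentially, and

$$\dot y=-\operatorname{grad}f_0+\sigma R(y,\sigma w)w,\qquad\dot w=c_1w-(PA)(y,\sigma w)\,w,\qquad\dot\sigma=-c_1\sigma .$$

Call this field $X$, and let $A_0,P_0$ be the values of $A,P$ at $(y,0)$. We use the metric of $M_0$ for $y$, the metric $A_0(y)$ for $w$, and the standard metric for $\sigma$. Since $A_0P_0A_0$ is symmetric,

$$X^\flat=-d\Big(f_0+\tfrac12\langle(A_0P_0A_0-c_1A_0)w,w\rangle+\tfrac{c_1}2\sigma^2\Big)+O(|w|^2+\sigma^2).$$

So the curl vanishes on $M=\{w=0,\sigma=0\}$, and Theorem 2.4 applies with $m=1$. As $x$ is an analytic function of $(y,w,\sigma)$, the solution is non-oscillating.

Finally, the sign of the time derivative of an analytic function is determined by semianalytic conditions on $x$. The same holds for the components of the unit tangent. So these functions are eventually monotone. ∎

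## 4 Applications and examples

Our first application is the Lagrangian method for (1.1), with a penalty parameter $K$ and a time scale $\epsilon>0$:

$$\epsilon\dot x=-\nabla f+Dg^T\alpha-KDg^Tg,\qquad\dot\alpha=-g(x). \tag{4.1}$$

In the variables $(x,\alpha/\sqrt\epsilon)$ this is (2.1) with

$$F=(f-\alpha^Tg+\tfrac K2|g|^2)/\epsilon,\qquad e=(0,-2g/\sqrt\epsilon).$$

Let $f,g$ be polynomials, and let $x(t)$ stay in an open ball on which $g$ has Lipschitz constant $L_g$. By Theorem 2.1, each constraint, each multiplier and the rate of change of the objective change sign at most

$$C\,(1+L_gT/\sqrt\epsilon)$$

times in time $T$. The constant depends only on the dimensions and the degrees. Neither $K$ nor the coefficients of $f$ enter, which is property (O2). The case $f=0$, $K=0$, $g(x)=L_gx$ shows that the order is attained.

Next we turn to (1.2). For $f=\frac12x_1^2+x_1x_2$, $g=x_2$ and $A=1$, the flow is

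$$\dot x_1=-x_1-x_2,\qquad\dot x_2=-x_2 .$$

Its matrix is a Jordan block. The linearization of a smooth Riemannian gradient at an equilibrium is diagonalizable. So this flow is not a gradient in any smooth metric, while Theorem 2.5 covers it.

Schropp treats inequalities $k_i(x)\ge0$ through the equations $k_i(x)=y_i^2$. If the enlarged problem satisfies the assumptions of Theorem 2.5, the slack variables obey $\dot y_i=-2\beta_iy_i$ with convergent multiplier estimates $\beta_i$. Hence $y_i(0)\ne0$ forces $\lim\beta_i\ge0$. Moreover, a predicted active set such as $\{i\mid k_i(x(t))\le\beta_i(t)\}$ is eventually constant, even without strict complementarity.

For $A=(DgDg^T)^{-1}$ no regularity is needed at the limit. In the time $\zeta=1-e^{-t}$, the flow is (2.2) with $F=f/(1-\zeta)$, $h=g-(1-\zeta)g(x_0)$ and $e=0$. For polynomial data, Theorem 2.3 then bounds the number of sign changes along the whole forward solution, also when it approaches points where $Dg$ loses rank.

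Three examples show the limits of our results.

- The maximum of the curl in Corollary 2.2 cannot be taken along the solution only. The planar field $(2-|x|^2)(-x_2,x_1)$ has the unit circle as a periodic orbit, and its curl vanishes there.
- Theorem 2.4 fails for $\gamma=0$. The system $\dot x_1=-x_1^2$, $\dot z=(-1+ix_1)z$ on $\mathbb R\times\mathbb C$ has curl $O(|x|)$. Its solutions with $x_1>0$, $z\ne0$ decay like $1/t$, and $\arg z$ grows like $\log t$. This is spiralling around an axis as in Cano, Moussu & Sanz (2000).
- Theorem 2.5 needs the symmetry of $A$. For $g(x)=x$ on $\mathbb R^2$ and $A=\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$, the other conditions in (R) hold, but the solutions spiral.

In summary, for the flows considered here the symmetric part of the Jacobian may be arbitrarily large without affecting the bound on oscillation. We have not estimated the constant $C$, and we do not treat structures that are not polynomially bounded or time discretizations.
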